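# Goodness-of-fit testing with unknown measurement errors: minimax rates and the limits of polynomial tests

Claude

*Autonomous unpublished manuscript*

We test whether a latent variable has a given density, using two measurements whose error distributions are unknown. The first error is ordinary smooth of known order, the second is only centred with bounded variance, and the alternatives form a Sobolev ball with moment bounds. For null densities whose Fourier transform decays like a power, we determine the minimax rate of testing. We also determine the best rate of tests built from a fixed number of U-statistics of any fixed order. When the null is smooth enough, a direct quadratic test does as well as if the errors were known. Below an explicit threshold, all these tests lose a power of the sample size, while a test that divides by the empirical characteristic function remains optimal. The lower bounds require a regular null with polynomial tails, Sobolev smoothness above $1/2$ and ill-posedness above $1$.

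Keywords: goodness-of-fit testing; inverse problems; repeated measurements; U-statistics

AMS Subject Classifications: 62G10; 62G20

## 1. Introduction

This paper deals with goodness-of-fit testing for the density $f$ of i.i.d. variables $X_1,\dots,X_n$, each of which is measured twice with error. We observe the i.i.d. pairs $W_k=(Y_k,Z_k)$, where
$$Y_k=X_k+\epsilon_k,\qquad Z_k=X_k+\eta_k,\qquad k=1,\dots,n.\tag{1}$$
The variables $X_k,\epsilon_k,\eta_k$ are independent. The errors are centred, and their distributions $g$ and $h$ are unknown, possibly different and possibly asymmetric. Given a density $f_0$, we want to test
$$H_0:f=f_0\quad\text{against}\quad H_1:\|f-f_0\|\ge\rho,$$
where $\|\cdot\|$ is the $L^2$ norm, $f$ is smooth and $\rho$ is as small as possible.

When $g$ is known, one measurement suffices and the minimax rates are given in Butucea (2007). Holzmann, Bissantz, and Munk (2007) compared tests that deconvolve the data with direct tests that do not. Laurent, Loubes, and Marteau (2011), in white noise, and Loubes and Marteau (2013), in the density model, showed that the inversion step can be omitted without any loss in the rate. Partially known operators are studied in Butucea, Matias, and Pouet (2008) and Marteau and Sapatinas (2017).

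Avoiding the inversion is most attractive when $g$ is unknown, because it then involves division by an estimated quantity. In model (1), the inversion is based on the identity of Kotlarski (1967). The resulting estimators are analysed in Li and Vuong (1998), Comte and Kappus (2015) and Kurisu and Otsu (2022). We refer to Delaigle, Hall, and Meister (2008) and Capitao-Miniconi, Gassiat, and Lehéricy (2024) for other approaches. The closest work to ours is Kato, Sasaki, and Ura (2021). They rewrite Kotlarski's identity as a family of linear moment restrictions, and obtain tests and confidence bands that need no inversion. We are not aware of minimax separation rates in this model.

Our aim is to decide whether the conclusion of Loubes and Marteau survives when the errors are unknown. Under the assumptions of Sections 2 and 3, the answer depends on how much smoother the null is than the alternatives, and there are three regimes.

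1. For smooth nulls, a direct quadratic test attains the rate of the problem with known errors.
2. In an intermediate range, this rate is still attainable, but not by thresholding U-statistics of any fixed order.
3. For rough nulls, the minimax rate is slower than with known errors, and U-statistics of fixed order are slower again.

The restriction on U-statistics concerns the actual error probabilities and allows arbitrary measurable kernels. To prove it, we show that a test which is too powerful can be used to compute the parity of many bits. Signs of low-degree polynomials cannot do this (Minsky and Papert 1969; Aspnes, Beigel, Furst, and Rudich 1994). Restrictions on the degree of a test statistic are familiar in high-dimensional problems, where they serve as a proxy for computing time (Kunisky, Wein, and Bandeira 2022).

Section 2 describes the testing problem and the families of tests that we compare. The results are stated in Section 3 and proved in Section 4.

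## 2. Two families of tests

We write $\Phi_u(t)=\int e^{\mathrm itx}u(x)\,dx$, with the same notation for distributions, and $\langle t\rangle=(1+t^2)^{1/2}$. Fix $s,\beta,L>0$ and $M\ge1$. Let $\mathcal P$ be the set of triples $(f,g,h)$ such that
$$\int|\Phi_f(t)|^2|t|^{2s}dt\le2\pi L,\qquad \sup_x\,(1+x^2)f(x)\le M,\qquad \mathbb EX_1^2\le M,\tag{2}$$
both errors are centred with variance at most $M$, and
$$M^{-1}\langle t\rangle^{-\beta}\le|\Phi_g(t)|\le M\langle t\rangle^{-\beta},\qquad t\in\mathbb R.\tag{3}$$
The functions $\Phi_f$ and $\Phi_h$ may vanish, even on intervals. A test $\Delta_n\in\{0,1\}$ may depend on $f_0,s,\beta,L,M$, but not on $g$ or $h$. Its risk is
$$\mathcal R_n(\Delta_n,\rho)=\sup_{\mathcal P:\ f=f_0}P(\Delta_n=1)+\sup_{\mathcal P:\ \|f-f_0\|\ge\rho}P(\Delta_n=0).$$
Our benchmark is the rate for known errors,
$$\rho_n^{\mathrm K}=n^{-2s/(4s+4\beta+1)}.$$

We compare the family of all tests with the following one. A statistic has *degree at most $d$* if it can be written as
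$$T=\sum_{I\subset\{1,\dots,n\},\ |I|\le d}H_I\big((W_k)_{k\in I}\big),$$
where the $H_I$ are arbitrary real measurable functions, which may depend on $n$. This includes all U- and V-statistics of order $d$, with or without sample splitting. A *polynomial test of order $d$* is any function of $\mathbf 1_{\{T_1>0\}},\dots,\mathbf 1_{\{T_d>0\}}$, where $T_1,\dots,T_d$ have degree at most $d$. We denote the set of these tests by $\mathcal T_d$.

When $g$ is known, division by $\Phi_g$ is a linear operation. The direct test of Loubes and Marteau (2013) and the deconvolution test of Butucea (2007) therefore both belong to $\mathcal T_2$. Division by an empirical characteristic function, by contrast, is not an operation of bounded degree.

## 3. Comparison of the polynomial and inverse approaches

We write $\Phi_0=\Phi_{f_0}$ and work under the following condition on the null.

**Assumption A1.** *The density $f_0$ satisfies (2), and there exist $b$ and $C_0\ge1$ such that, for all $t$,*
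$$C_0^{-1}\langle t\rangle^{-b}\le|\Phi_0(t)|\le C_0\langle t\rangle^{-b},\qquad|\Phi_0'(t)|\le C_0\langle t\rangle^{-b}.$$

The number $s_0=b-1/2$ is the critical Sobolev smoothness of $f_0$, and (2) forces $s_0>s$. The next assumption is used only for lower bounds. Its tail condition plays the role of the condition $f_0(x)\ge c/(1+x^2)$ in Butucea (2007).

**Assumption A2.** *We have $s>1/2$ and $\beta>1$. For some $c,\nu>0$, $f_0(x)\ge c\langle x\rangle^{-\nu}$ for all $x$. On $\{|t|\ge1\}$, the function $\Phi_0$ is infinitely differentiable and each of its derivatives is $O(|t|^{-b})$. Finally, $L$ and $M$ exceed a constant depending only on $f_0,s,\beta$.*

For an example, let $\gamma_b$ be the density with Fourier transform $\langle t\rangle^{-b}$, so that $\gamma_2$ is the Laplace density. Let $p_{\rm St}$ be the Student density with three degrees of freedom. If $b>s+1/2>1$, any mixture of $\gamma_b$ and $p_{\rm St}$ with positive weights satisfies all the conditions on $f_0$, for $L$ and $M$ large enough.

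The two rates of interest are
$$\rho_n^\star=\max\big\{\rho_n^{\mathrm K},\ n^{-2s_0/(4s_0+4\beta+4)}\big\},\qquad
\rho_n^{\mathrm P}=\max\big\{\rho_n^{\mathrm K},\ n^{-2s_0/(4s_0+4\beta+5)}\big\}.$$

Table 1. Optimal rates of testing under Assumptions A1 and A2.

| Smoothness of the null | All tests | Tests in $\mathcal T_d$, $d\ge2$ fixed |
|---|---|---|
| $\frac{s_0}{s}\ge\frac{4\beta+5}{4\beta+1}$ | $\rho_n^{\mathrm K}$ | $\rho_n^{\mathrm K}$ |
| $\frac{4\beta+4}{4\beta+1}\le\frac{s_0}{s}<\frac{4\beta+5}{4\beta+1}$ | $\rho_n^{\mathrm K}$ | $n^{-2s_0/(4s_0+4\beta+5)}$ |
| $1<\frac{s_0}{s}<\frac{4\beta+4}{4\beta+1}$ | $n^{-2s_0/(4s_0+4\beta+4)}$ | $n^{-2s_0/(4s_0+4\beta+5)}$ |

Both of our tests are built from
$$V_k(t)=e^{\mathrm itY_k},\qquad U_k(t)=\big(\mathrm iZ_k-\ell_0(t)\big)e^{\mathrm itY_k},\qquad\text{where }\ell_0=\Phi_0'/\Phi_0 .$$
Put $R=\Phi_f/\Phi_0$. Since $\eta_k$ is centred, $\mathbb E[\mathrm iZ_ke^{\mathrm itY_k}]=\Phi_f'(t)\Phi_g(t)$. Hence
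$$\Psi:=\mathbb EV_k=\Phi_g\Phi_0R,\qquad w:=\mathbb EU_k=\Phi_g\Phi_0R'.\tag{4}$$
In particular $w=0$ under $H_0$, whatever the errors. This is the moment restriction of Kato, Sasaki, and Ura (2021). Below, $\|\cdot\|_N$ denotes the norm of $L^2([0,N])$.

### 3.1. Performances of a direct test

Let $N_1=n^{2/(4s+4\beta+1)}$. For $1\le N\le N_1$, define the real statistics
$$T_N^{\rm low}=\frac1{n(n-1)}\sum_{k\ne l}\int_0^NU_k\overline{U_l}\,dt,\qquad
T_N^{\rm high}=\frac1{n(n-1)}\sum_{k\ne l}\int_N^{N_1}t^{2\beta}V_k\overline{V_l}\,dt .$$
Their expectations are $\|w\|_N^2$ and $Q_N:=\int_N^{N_1}t^{2\beta}|\Psi|^2dt$. Our direct test is
$$\Delta_n^{\rm D}=\mathbf 1\big\{N^{2\beta+2}T_N^{\rm low}+T_N^{\rm high}>K(\rho_n^{\mathrm P})^2\big\},\qquad N=n^{2/(4s_0+4\beta+5)}.\tag{5}$$
It belongs to $\mathcal T_2$ and involves no estimate of the error distributions.

**Theorem 3.1.** *Suppose that Assumption A1 holds and let $0<\xi<1$. There exist constants $K$ and $C^\star$ such that*
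$$\limsup_{n\to\infty}\mathcal R_n(\Delta_n^{\rm D},C^\star\rho_n^{\mathrm P})\le\xi .$$

The proof uses the following stability bounds.

**Lemma 3.2.** *Under Assumption A1, there is a constant $C$ such that, on $\mathcal P$ and for $1\le N\le N_1$,*
$$\|\Phi_f-\Phi_0\|_N^2\le CN^{2\beta+2}\|w\|_N^2,\qquad
\int_N^\infty|\Phi_f-\Phi_0|^2\le C\big(Q_N+N^{-2s_0}+(\rho_n^{\mathrm K})^2\big).$$
*Moreover, $Q_N\le CN^{-2s_0}$ under $H_0$.*

*Proof.* Since $R(0)=1$, Equation (4) gives
$$\Phi_f(t)-\Phi_0(t)=\int_0^t\frac{\Phi_0(t)}{\Phi_0(u)}\,\frac{w(u)}{\Phi_g(u)}\,du .$$
The first ratio is bounded for $0\le u\le t$. By (3) and the Cauchy–Schwarz inequality, the integral is at most $CN^{\beta+1/2}\|w\|_N$ in modulus for $t\le N$. This proves the first bound.

By (3), $Q_N$ is within constant factors of $\int_N^{N_1}|\Phi_f|^2$. The other two claims then follow from $\int_N^\infty|\Phi_0|^2\le CN^{-2s_0}$ and $\int_{N_1}^\infty|\Phi_f|^2\le CN_1^{-2s}=C(\rho_n^{\mathrm K})^2$. ∎

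*Remark.* The direct test also handles very smooth nulls, such as the Gaussian and logistic densities. Suppose that $f_0$ satisfies (2), that $|\Phi_0|$ is positive and non-increasing on $[0,\infty)$ and decays faster than any power, and that $|\ell_0(t)|\le C\langle t\rangle^\kappa$ for some $\kappa\ge0$. In (5), replace $\rho_n^{\mathrm P}$ by $\rho_n^{\mathrm K}$ and take $N=n^\delta$ with $\delta>0$ small enough. The conclusion of Theorem 3.1 then holds with the rate $\rho_n^{\mathrm K}$; see Section 4.1.

### 3.2. Performances of an inverse test

Let $\hat\Psi$ and $\hat w$ be the empirical means of the $V_k$ and of the $U_k$. By (4), $w/\Psi=R'/R$, so we estimate $\log R$ by
$$\hat S(t)=\int_0^t\frac{\hat w(u)}{\hat\Psi(u)}\,du .$$
The function $\Phi_0e^{\hat S}$ is the empirical version of Kotlarski's formula, as in Li and Vuong (1998).

Put $\lambda(t)=\langle t\rangle^{-b-\beta}/(3MC_0)$ and $\Gamma=3M^2C_0^2$, so that
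$$3\lambda\le|\Phi_g\Phi_0|\le\Gamma\lambda .\tag{6}$$
Given $K\ge1$, set
$$N=c_Kn^{1/(2b+2\beta+1)},\qquad\sigma=K\sqrt{N/n},\qquad B_n=\sigma\|\Phi_0/\lambda\|_N ,$$
where $c_K\in(0,1]$ is so small that $2\sigma\le\lambda(N)$ for large $n$. The test $\Delta_n^{\rm I}$ accepts $H_0$ if and only if the following four conditions hold:

- (i) $2\lambda(t)\le|\hat\Psi(t)|\le(\Gamma+1)\lambda(t)$ for all $t\in[0,N]$;
- (ii) $\|\hat w\|_N\le\sigma$;
- (iii) $\|\Phi_0\hat S\|_N\le2B_n$;
- (iv) $T_N^{\rm high}\le K\big(N^{-2s_0}+(\rho_n^{\mathrm K})^2\big)$.

**Theorem 3.3.** *Suppose that Assumption A1 holds and let $0<\xi<1$. There exist constants $K$ and $C^\star$ such that*
$$\limsup_{n\to\infty}\mathcal R_n(\Delta_n^{\rm I},C^\star\rho_n^\star)\le\xi .$$
*If Assumption A2 also holds, there exists $c_\star>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\Delta_n}\mathcal R_n(\Delta_n,c_\star\rho_n^\star)\ge\xi ,$$
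*where the infimum is over all tests.*

Under A1 and A2, not knowing the errors thus costs nothing in the rate if and only if $s_0(4\beta+1)\ge s(4\beta+4)$.

### 3.3. Limitation of polynomial tests

Our main result shows that the gap between $\rho_n^{\mathrm P}$ and $\rho_n^\star$ cannot be closed by choosing better kernels or a higher fixed degree.

**Theorem 3.4.** *Suppose that Assumptions A1 and A2 hold.*

*(a) For every $d\ge1$ and $0<\xi<1$, there exists $c_\star>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\Delta_n\in\mathcal T_d}\mathcal R_n(\Delta_n,c_\star\rho_n^{\mathrm P})\ge\xi .$$

*(b) If $\Delta_n=\mathbf 1_{\{T_n>0\}}$, where $T_n$ has degree $o(\sqrt{\log n})$, then for every $\delta>0$,*
$$\liminf_{n\to\infty}\mathcal R_n(\Delta_n,n^{-\delta}\rho_n^{\mathrm P})\ge1 .$$

*In particular, for each $d\ge2$, the family $\mathcal T_d$ attains the minimax rate if and only if $s_0(4\beta+1)\ge s(4\beta+5)$.*

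The idea is as follows. The distance to the null is driven by $\int w/\Psi$. We let $w$ take small values with random signs on many frequency blocks, and we move $\Psi$ along a random line segment. At certain points of the segment the signs are independent of $\Psi$, and no test can tell the data from a null sample. Between these points the signs are correlated with $1/\Psi$, and they add up to a large deviation from $f_0$. A good test must therefore change its decision many times along a segment of distributions, which a polynomial test cannot do.

### 3.4. Conclusion

With unknown errors, and under A1 and A2, a direct quadratic test is minimax precisely in the first row of Table 1. In the other two rows, no polynomial test of fixed order is minimax, whereas a test with a data-dependent inversion step is.

The upper bounds apply in particular to identically distributed replicates, $g=h$. The lower bounds use a second error that is much smoother than the first, so they do not settle that submodel. Theorem 3.4 does not cover tests that combine a growing number of statistics. We have not studied adaptation to $s$ and $\beta$.

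## 4. Proof of the main results

The positive constants $c$ and $C$ may change at each occurrence. They depend only on $f_0,s,\beta,L,M$, and in particular not on $n$ or $K$.

### 4.1. Proof of Theorem 3.1

We have $\mathbb E[Z_1^2\mid X_1,\epsilon_1]\le X_1^2+M$. By (2), every measurable $F\ge0$ then satisfies
$$\mathbb E[(1+Z_1^2)F(Y_1)]\le C\,\mathbb E\int(1+x^2)f(x)F(x+\epsilon_1)\,dx\le C\int F .$$
Since $\ell_0$ is bounded, Plancherel's identity gives, for every compactly supported $a\in L^2(\mathbb R)$,
$$\mathbb E\Big|\int aU_1\Big|^2+\mathbb E\Big|\int aV_1\Big|^2\le C\|a\|^2 .\tag{7}$$
Moreover, $\mathbb E|U_1(t)|^2$, $\mathbb E|V_1(t)|^2$ and $\mathbb E|V_1'(t)|^2$ are bounded.

Let $A_1,\dots,A_n$ be i.i.d. elements of a Hilbert space with $\mathbb E|\langle A_1,a\rangle|^2\le v\|a\|^2$ for all $a$. By Hoeffding's formula, the U-statistic with kernel $\operatorname{Re}\langle A_k,A_l\rangle$ has variance at most $4v\|\mathbb EA_1\|^2/n+4v\,\mathbb E\|A_1\|^2/n^2$. Using (7) and $N_1^{2\beta+1/2}/n=(\rho_n^{\mathrm K})^2$, we obtain
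$$\operatorname{Var}T_N^{\rm low}\le C\Big(\frac{\|w\|_N^2}{n}+\frac N{n^2}\Big),\qquad
\operatorname{Var}T_N^{\rm high}\le C\big((\rho_n^{\mathrm K})^2Q_N+(\rho_n^{\mathrm K})^4\big).\tag{8}$$

We use Chebyshev's inequality in the following form. If $T$ has mean $Q\ge0$ and variance at most $C(r^2Q+r^4)$, then for $K$ large,
$$Q\le Cr^2\ \Rightarrow\ P(T>Kr^2)\le C/K,\qquad Q\ge2Kr^2\ \Rightarrow\ P(T\le Kr^2)\le C/K.\tag{9}$$

Let $T$ be the statistic in (5), $Q$ its mean and $r=\rho_n^{\mathrm P}$. We have $N\le N_1$ and $N^{2\beta+5/2}/n=N^{-2s_0}\le r^2$. Hence (8) gives $\operatorname{Var}T\le C(r^2Q+r^4)$. By Lemma 3.2, $Q\le Cr^2$ under $H_0$, and in all cases
$$\|f-f_0\|^2=\frac1\pi\int_0^\infty|\Phi_f-\Phi_0|^2\le C(Q+r^2).$$
The theorem follows from (9), by choosing first $K$ and then $C^\star$ large enough. ∎

In the setting of the remark, the proof of Lemma 3.2 applies with $\int_N^\infty|\Phi_0|^2$ in place of $N^{-2s_0}$. This integral is $O((\rho_n^{\mathrm K})^2)$ for $N=n^\delta$. The second-moment bounds for $U_1$ on $[0,N]$ are multiplied by $CN^{2\kappa}$. The argument above therefore works with $r=\rho_n^{\mathrm K}$ as soon as $N^{2\beta+5/2+2\kappa}\le N_1^{2\beta+1/2}$, which holds for small $\delta$.

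### 4.2. Proof of Theorem 3.3

#### 4.2.1. Upper bound

Let $\Omega$ be the event on which $\|\hat w-w\|_N$, $\|\hat\Psi-\Psi\|_N$ and $\|\hat\Psi'-\Psi'\|_N$ are all at most $\sigma$. Markov's inequality gives $P(\Omega^c)\le C/K^2$. Since $\hat\Psi(0)=\Psi(0)$, on $\Omega$ we have
$$\sup_{[0,N]}|\hat\Psi-\Psi|^2\le2\|\hat\Psi-\Psi\|_N\|\hat\Psi'-\Psi'\|_N\le\lambda(N)^2 .\tag{10}$$
Call a triple *regular* if $\lambda\le|\Psi|\le(\Gamma+2)\lambda$ on $[0,N]$. If the triple is not regular, (10) shows that condition (i) fails on $\Omega$.

Consider a regular triple. The function $S(t)=\int_0^tw/\Psi$ satisfies $e^S=R$ on $[0,N]$. When (i) holds,
$$\hat S(t)-S(t)=\int_0^t\frac{\hat w-w}{\Psi}+\int_0^t\frac{\hat w\,(\Psi-\hat\Psi)}{\Psi\hat\Psi}=:J_1(t)+J_2(t).$$
By (7), $\mathbb E|J_1(t)|^2\le CN/(n\lambda(t)^2)$, so $P(\|\Phi_0J_1\|_N>B_n)\le C/K^2$. On $\Omega$, conditions (i) and (ii) give $|J_2(t)|\le\sigma^2/\lambda(t)^2\le\sigma/\lambda(t)$. Thus, outside an event of probability at most $C/K^2$,
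$$\text{(i) and (ii)}\quad\Longrightarrow\quad\|\Phi_0(\hat S-S)\|_N\le2B_n .\tag{11}$$
Put $r^2=N^{-2s_0}+(\rho_n^{\mathrm K})^2$. For fixed $K$, $r$ is of order $\rho_n^\star$.

*First kind error.* Under $H_0$, the triple is regular by (6), and $w=S=0$. Conditions (i) and (ii) hold on $\Omega$, and (11) gives (iii). By Lemma 3.2, (8) and (9), condition (iv) fails with probability at most $C/K$.

*Second kind error.* Only regular triples remain to be considered. For these, $|R|\le(\Gamma+2)/3$ on $[0,N]$, so
$$|R-1|\le|S|\max(1,|R|)\le C|S|.$$
If $\|\Phi_0S\|_N>4B_n$, then (11) shows that the test accepts with probability at most $C/K^2$. Otherwise,
$$\|\Phi_f-\Phi_0\|_N\le CB_n\le C\lambda(N)N^{\beta+1/2}\le CN^{-s_0},$$
and Lemma 3.2 yields $\|f-f_0\|^2\le C(Q_N+r^2)$. For $C^\star$ large, $\|f-f_0\|\ge C^\star\rho_n^\star$ then implies $Q_N\ge2Kr^2$. By (9), condition (iv) holds with probability at most $C/K$. Taking $K$ large proves the upper bound.

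#### 4.2.2. Tools for the lower bounds

From now on, Assumption A2 is in force and $N$ is an integer tending to infinity.

Let $\chi\ge0$ be even and infinitely differentiable, with support in $[-1/2,1/2]$ and $\int\chi^2=1$. Then $\varphi=\chi*\chi$ is the Fourier transform of a rapidly decreasing even density. Define the reference errors by
$$\Phi_{h_*}=\varphi\,\Phi_{p_{\rm St}},\qquad g_*=(\gamma_\beta+h_*)/2 .$$
Both densities are even, have finite variance and are bounded below by $c\langle x\rangle^{-4}$. The function $\Phi_{h_*}$ is nonnegative and vanishes outside $[-1,1]$. Hence $\Phi_{g_*}$ is of order $\langle t\rangle^{-\beta}$, and equals $\langle t\rangle^{-\beta}/2$ for $|t|\ge1$.

Under $(f_0,g_*,h_*)$, the pair $W_1$ has a density $p_*(y,z)\ge c\langle y\rangle^{-4}\langle z\rangle^{-4}$, with Fourier transform
$$\Lambda(t,\tau)=\Phi_0(t+\tau)\Phi_{g_*}(t)\Phi_{h_*}(\tau).$$
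For a function $u$ on $\mathbb R\times[-1,1]$, let $D[u]$ be the function with Fourier transform $\Lambda u$. We use the Hilbert norm
$$\|D\|_*^2=\iint D(y,z)^2\langle y\rangle^4\langle z\rangle^4\,dy\,dz .$$

**Lemma 4.1.** *Let $u$ be smooth, with $u(-t,-\tau)=\overline{u(t,\tau)}$. Suppose that it vanishes unless $t$ lies in a compact set $I\subset\{|t|\ge N\}$ of measure $|I|$, and that its derivatives of orders $0$ to $8$ are bounded by $\delta$. Then $D[u]$ is real, has integral zero, and*
$$|D[u]|\le C\delta|I|N^{-b-\beta}\,p_*,\qquad\|D[u]\|_*^2\le C\delta^2|I|N^{-2b-2\beta}.$$
*Functions $D[u]$ associated with disjoint sets $I$ are orthogonal for $\|\cdot\|_*$.*

*Proof.* The function $\Lambda u$ is Hermitian and vanishes at the origin, which gives the first two claims. The function $F(t,\tau)=\Phi_0(t+\tau)\Phi_{g_*}(t)\varphi(\tau)u(t,\tau)$ is smooth and supported in $I\times[-1,1]$. Its derivatives of order at most $8$ are bounded by $C\delta N^{-b-\beta}$.

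Let $\check F$ be its inverse Fourier transform. Integration by parts and Plancherel's identity give
$$|\check F(y,z)|\le C\delta|I|N^{-b-\beta}\langle y\rangle^{-4}\langle z\rangle^{-4},\qquad\|\check F\|_*^2\le C\delta^2|I|N^{-2b-2\beta}.$$
Now $D[u]$ is the convolution of $\check F$ with $p_{\rm St}$ in the variable $z$. This preserves both bounds, because $p_{\rm St}\le C\langle z\rangle^{-4}$ and $\int\langle z\rangle^2p_{\rm St}<\infty$. Finally, the Fourier transform of $(1+y^2)(1+z^2)D[u]$ is supported in $I\times[-1,1]$, which proves the orthogonality. ∎

The next lemma is the second-moment method of Ingster (1993). We write TV for the total variation distance.

**Lemma 4.2.** *Let $p\ge p_*/2$ be a density.*

*(a) If $p+D$ is a density, then $\mathrm{TV}\big((p+D)^{\otimes n},p^{\otimes n}\big)\le C\sqrt n\,\|D\|_*$.*

*(b) Let $D_1,\dots,D_N$ be orthogonal for $\|\cdot\|_*$, with $\|D_j\|_*\le\delta$. Suppose that $p_\omega=p+\sum_j\omega_jD_j$ is a density for every $\omega\in\{-1,1\}^N$. Then, for uniformly distributed $\omega$,*
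$$\mathrm{TV}\big(\mathbb E_\omega p_\omega^{\otimes n},p^{\otimes n}\big)\le Cn\sqrt N\,\delta^2 .$$

*Proof.* In both parts we may assume that the right-hand side, without its constant, is small. We have $\int D^2/p\le C\|D\|_*^2$. Part (a) follows because the $\chi^2$ divergence equals $(1+\int D^2/p)^n-1$.

For (b), the matrix $G=(\int D_jD_k/p)_{j,k}$ has eigenvalues in $[0,C\delta^2]$. Let $\omega'$ be an independent copy of $\omega$ and let $\mathbf z$ be a standard Gaussian vector. Using $\cosh x\le e^{x^2/2}$ twice,
$$1+\chi^2=\mathbb E(1+\omega^\top G\omega')^n\le\mathbb Ee^{n^2|G\omega|^2/2}=\mathbb Ee^{n\mathbf z^\top G\omega}\le\mathbb Ee^{n^2|G\mathbf z|^2/2}.$$
The last term equals $\det(\mathrm{Id}-n^2G^2)^{-1/2}$, which is at most $\exp(Cn^2N\delta^4)$. ∎

#### 4.2.3. Construction of the alternatives

Fix smooth functions $\vartheta,\Theta$ with values in $[0,1]$. The first equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. The second equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. For $j=1,\dots,N$, put $t_j=N+10j$ and
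$$\vartheta_j(t)=\vartheta(|t|-t_j),\qquad\Theta_j(t)=\Theta(|t|-t_j),\qquad e_j(t,\tau)=\Theta_j(t+\tau)-\Theta_j(t).$$
For $|\tau|\le1$, the function $e_j$ vanishes unless $\big||t|-t_j\big|\le2$. By Lemma 4.1, the functions $D_j=D[e_j]/(4N)$ are orthogonal and
$$\|D_j\|_*^2\le CN^{-2b-2\beta-2}.\tag{12}$$

For $a\in[1/2,3/2]^N$ and $\omega\in\{-1,0,1\}^N$, define
$$A=1+\sum_j(a_j-1)\vartheta_j,\qquad\theta=\frac1{4N}\sum_j\frac{\omega_j}{a_j}\Theta_j,$$
$$\Phi_{f_{a,\omega}}=\Phi_0e^{\theta},\qquad\Phi_{g_{a,\omega}}=\Phi_{g_*}Ae^{-\theta},\qquad q_{a,\omega}=p_*+D[A-1]+\sum_j\omega_jD_j .$$
Note that $q_{a,\omega}$ is an affine function of $a$.

**Lemma 4.3.** *For $N$ large, the following statements hold uniformly in $(a,\omega)$.*

*(a) The triple $(f_{a,\omega},g_{a,\omega},h_*)$ belongs to $\mathcal P$, and*
$$\|f_{a,\omega}-f_0\|\ge c\,\Big|\frac1N\sum_j\frac{\omega_j}{a_j}\Big|\,N^{-s_0}.$$

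*(b) The function $q_{a,\omega}$ is a density, and $q_{a,\omega}\ge p_*/2$.*

*(c) Let $p_{a,\omega}$ be the density of $W_1$ under the triple in (a). Then*
$$\|p_{a,\omega}-q_{a,\omega}\|_*^2\le CN^{-2b-2\beta-3}.$$
*Moreover $q_{a,0}=p_{a,0}$, and this density belongs to the null hypothesis.*

*Proof.* (a) We have $|\theta|\le1/2$ and $1/4\le Ae^{-\theta}\le3$. The functions $e^\theta-1$ and $Ae^{-\theta}-1$ are real and even, vanish on $[-N,N]$, and have uniformly bounded derivatives of each order. Integration by parts in the inversion formula gives
$$|f_{a,\omega}-f_0|\le CN^{1-b}\langle x\rangle^{-\nu},\qquad|g_{a,\omega}-g_*|\le CN^{1-\beta}\langle x\rangle^{-4}.$$
Since $b,\beta>1$, these differences are eventually at most $f_0/2$ and $g_*/2$. They have integral zero, and $g_{a,\omega}$ is even. Together with $|\Phi_{f_{a,\omega}}|\le2|\Phi_0|$, this proves membership in $\mathcal P$ for $L$ and $M$ large.

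For $|t|\ge11N+1$, the function $\theta$ is constant and equal to $(4N)^{-1}\sum_j\omega_j/a_j$. The bound on the distance follows from $\int_{11N+1}^\infty|\Phi_0|^2\ge cN^{-2s_0}$.

(b) By Lemma 4.1, $q_{a,\omega}$ has integral one and $|q_{a,\omega}-p_*|\le CN^{1-b-\beta}p_*$.

(c) The Fourier transform of $p_{a,\omega}$ is $\Lambda(t,\tau)A(t)e^{\theta(t+\tau)-\theta(t)}$. Put $u_j=\omega_je_j/(4Na_j)$. For $|\tau|\le1$, the $u_j$ have disjoint supports, and $A(t)=a_j$ on the support of $u_j$. Therefore
$$A(t)e^{\theta(t+\tau)-\theta(t)}=A(t)+\frac1{4N}\sum_j\omega_je_j+\sum_ja_j\big(e^{u_j}-1-u_j\big).$$
The first two terms correspond to $q_{a,\omega}$. The last sum and its derivatives are $O(N^{-2})$, and its support in $t$ has measure at most $8N$. Lemma 4.1 gives the bound. If $\omega=0$, this sum vanishes and $f_{a,0}=f_0$. ∎

#### 4.2.4. Lower bound

We treat the two terms of $\rho_n^\star$ separately. In each case, we exhibit a mixture of alternatives within total variation distance $C/K$ of $p_*^{\otimes n}$. Every test then has risk at least $1-C/K$, which exceeds $\xi$ for $K$ large.

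*Case 1: the term $\rho_n^{\mathrm K}$.* Take $N=\lceil Kn^{2/(4s+4\beta+1)}\rceil$. For $\omega\in\{-1,1\}^N$, put
$$\Phi_{f_\omega}=\Phi_0+N^{-s-1/2}\sum_j\omega_j\vartheta_j .$$
As above, $|f_\omega-f_0|\le CN^{1/2-s}\langle x\rangle^{-\nu}\le f_0/2$ for large $n$, and the Sobolev norm of $f_\omega-f_0$ is bounded. Thus $(f_\omega,g_*,h_*)\in\mathcal P$, and $\|f_\omega-f_0\|\ge cN^{-s}$.

The density of $W_1$ is $p_*+\sum_j\omega_jD[\tilde u_j]$, where
$$\tilde u_j(t,\tau)=N^{-s-1/2}\,\vartheta_j(t+\tau)/\Phi_0(t+\tau).$$
These functions are supported in the disjoint sets $\big||t|-t_j\big|\le4$, and their derivatives are $O(N^{b-s-1/2})$. Lemmas 4.1 and 4.2(b) bound the total variation distance by $CnN^{-2s-2\beta-1/2}\le C/K$.

*Case 2: the second term.* Take $N=\lceil Kn^{1/(2b+2\beta+1)}\rceil$ and $a_j=\omega_j=1$ for all $j$. By Lemma 4.3(a), $\|f_{a,\omega}-f_0\|\ge cN^{-s_0}$, which is of order $n^{-2s_0/(4s_0+4\beta+4)}$. By (12), orthogonality and Lemma 4.3(c),
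$$\|p_{a,\omega}-p_*\|_*^2\le CN^{-2b-2\beta-1}.$$
Lemma 4.2(a) bounds the total variation distance by $C/K$. ∎

### 4.3. Proof of Theorem 3.4

If $\rho_n^{\mathrm P}=\rho_n^{\mathrm K}$, both parts follow from Case 1 above. We therefore assume that $\rho_n^{\mathrm P}=n^{-2s_0/(4s_0+4\beta+5)}$, and take
$$N=\big\lceil Kn^{2/(4b+4\beta+3)}\big\rceil,\qquad K\ge1 .$$
For fixed $K$, $N^{-s_0}$ is of order $\rho_n^{\mathrm P}$.

#### 4.3.1. Polynomials and parity

Call $v\in\{0,1\}^m$ even or odd according to the parity of $|v|=\sum_iv_i$. For $F:\{0,1\}^m\to\{0,1\}$, put
$$\operatorname{err}(F)=2^{1-m}\Big(\sum_{v\text{ even}}F(v)+\sum_{v\text{ odd}}\big(1-F(v)\big)\Big).$$

**Lemma 4.4.** *(a) If $F=\mathbf 1_{\{T>0\}}$ for a real polynomial $T$ of degree at most $d$, then $\operatorname{err}(F)\ge1-(d+1)/\sqrt m$.*

*(b) If $F$ is a function of $d$ such indicators, then $\operatorname{err}(F)\ge1-\varepsilon_d(m)$, where $\varepsilon_d(m)$ depends only on $(d,m)$ and tends to $0$ as $m\to\infty$.*

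*Proof.* Part (a) is due to Aspnes et al. (1994), and we recall their argument. We may assume that $d<m$ and, after subtracting a small constant, that $T$ does not vanish on the cube. Let $\mathcal B$ be the set of vertices contributing to $\operatorname{err}(F)$, and let $r=\lfloor(m-d-1)/2\rfloor$.

Suppose that $|\mathcal B|<\sum_{i\le r}\binom mi$. Then some nonzero multilinear polynomial $P$ of degree at most $r$ vanishes on $\mathcal B$. It follows that $\sum_v(-1)^{|v|}T(v)P(v)^2<0$. But this sum is zero, since $TP^2$ has degree less than $m$. Hence
$$\operatorname{err}(F)\ge2^{1-m}\sum_{i\le r}\binom mi=1-2^{-m}\sum_{r<i<m-r}\binom mi\ge1-\frac{d+1}{\sqrt m}.$$

For (b), say that a function cuts an edge of the cube if it takes different values at the two endpoints. Kane (2014) proved that, for $T$ of degree at most $d$ and $m\ge3$, the indicator $\mathbf 1_{\{T>0\}}$ cuts a fraction at most $C_dm^{-1/2}(\log m)^{C_d}$ of the edges, where $C_d$ depends only on $d$. The function $F$ cuts at most $d$ times this fraction. If an uncut edge has even endpoint $v$ and odd endpoint $v'$, then $F(v)+1-F(v')=1$. Averaging over all edges proves (b). ∎

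#### 4.3.2. A random segment of distributions

Fix $m\ge3$ and let $\mathcal E$ be the set of even integers in $\{0,\dots,m\}$. Let $\zeta=(\zeta_{jk})_{j\le N,\,k\in\mathcal E}$ be independent uniform signs. For $x\in[0,1]$, define
$$\omega_j=\prod_{k\in\mathcal E}\zeta_{jk},\qquad a_j(x)=1+\frac1{2|\mathcal E|}\sum_{k\in\mathcal E}\zeta_{jk}\Big(x-\frac km\Big),\qquad q_x=q_{a(x),\omega}.$$
We have $a_j(x)\in[1/2,3/2]$, so Lemma 4.3 applies with constants independent of $m$. For every $\zeta$,
$$q_x=(1-x)q_0+xq_1 .\tag{13}$$
Let $\Delta_n$ be any test, and put $\rho=c_160^{-m}N^{-s_0}$, where $c_1$ is half the constant in Lemma 4.3(a). Denote by $\alpha_{\rm I}$ and $\alpha_{\rm II}$ the two terms of $\mathcal R_n(\Delta_n,\rho)$.

*Even points.* Let $k\in\mathcal E$. The vector $a(k/m)$ does not involve the signs $(\zeta_{jk})_{j\le N}$. Conditionally on all the other signs, it is fixed and $\omega$ is uniform on $\{-1,1\}^N$. We apply Lemma 4.2(b) with the null density $p=q_{a(k/m),0}$. By (12),
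$$\mathbb E_\zeta\,q_{k/m}^{\otimes n}(\Delta_n=1)\le\alpha_{\rm I}+CnN^{-2b-2\beta-3/2}\le\alpha_{\rm I}+C/K .\tag{14}$$

*Odd points.* Let $x=l/m$ with $l$ odd. The variables $\omega_j/a_j(x)$ are i.i.d. and bounded by $2$ in modulus. Let $\mu$ be their mean. Writing $1/a=\int_0^\infty e^{-ya}dy$ and using the independence of the signs, we get
$$|\mu|=\int_0^\infty e^{-y}\prod_{k\in\mathcal E}\sinh\Big(\frac{y\,|l-k|}{2m|\mathcal E|}\Big)dy\ \ge\ \frac{|\mathcal E|!}{(2m|\mathcal E|)^{|\mathcal E|}}\prod_{k\in\mathcal E}|l-k| .$$
The numbers $|l-k|$ are positive integers, and each value occurs at most twice. Their product is therefore at least $|\mathcal E|!\,2^{-|\mathcal E|}$. Since $m/2\le|\mathcal E|\le m$, it follows that
$$|\mu|\ge(8e^2)^{-|\mathcal E|}\ge60^{-m}.$$
By Chebyshev's inequality and Lemma 4.3(a), $\|f_{a(x),\omega}-f_0\|\ge\rho$ with probability at least $1-16\cdot60^{2m}/N$. By Lemmas 4.2(a) and 4.3(c), the total variation distance between $q_x^{\otimes n}$ and $p_{a(x),\omega}^{\otimes n}$ is at most $C\sqrt n\,N^{-b-\beta-3/2}\le CN^{-3/4}$. Hence
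$$\mathbb E_\zeta\,q_{l/m}^{\otimes n}(\Delta_n=0)\le\alpha_{\rm II}+CN^{-3/4}+16\cdot60^{2m}/N .\tag{15}$$

#### 4.3.3. Coupling and conclusion

Given $\zeta$, draw independently, for $i=1,\dots,n$, a pair $W_i^{(0)}$ with density $q_0$, a pair $W_i^{(1)}$ with density $q_1$, and a label $\pi_i$ uniform on $\{1,\dots,m\}$. For $v\in\{0,1\}^m$, set
$$W_i(v)=W_i^{(v_{\pi_i})},\qquad F(v)=\Delta_n\big(W_1(v),\dots,W_n(v)\big).$$
By (13), for each fixed $v$ and given $\zeta$, the pairs $W_i(v)$ are i.i.d. with density $q_{|v|/m}$. Averaging (14) over even $v$ and (15) over odd $v$ gives
$$\mathcal R_n\big(\Delta_n,\,c_160^{-m}N^{-s_0}\big)\ \ge\ \mathbb E\operatorname{err}(F)-\frac CK-CN^{-3/4}-\frac{16\cdot60^{2m}}N .\tag{16}$$

Now fix all the random variables. Each $W_i(v)$ depends on a single coordinate of $v$. A term $H_I((W_i(v))_{i\in I})$ with $|I|\le d$ thus depends on at most $d$ coordinates. Whatever the kernel $H_I$, it is a polynomial of degree at most $d$ in $v$. Consequently, Lemma 4.4 applies to $F$ for every outcome.

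For part (a), choose $m$ and $K$ such that $\varepsilon_d(m)+C/K\le1-\xi$. Letting $n\to\infty$ in (16) proves the claim.

For part (b), let $d_n$ be the degree of $T_n$. Choose $m=m_n$ with $(d_n+1)^2=o(m_n)$ and $m_n=o(\log n)$. Lemma 4.4(a) gives $\operatorname{err}(F)\ge1-o(1)$, while $60^{m_n}=n^{o(1)}$. For fixed $K$, the radius in (16) therefore eventually exceeds $n^{-\delta}\rho_n^{\mathrm P}$, and
$$\liminf_{n\to\infty}\mathcal R_n(\Delta_n,n^{-\delta}\rho_n^{\mathrm P})\ge1-C/K .$$
Since $K$ is arbitrary, part (b) follows. The last assertion of the theorem follows from part (a) and Theorems 3.1 and 3.3, by comparing the exponents in $\rho_n^{\mathrm P}$ and $\rho_n^\star$. ∎

## References

Aspnes, J., Beigel, R., Furst, M., and Rudich, S. (1994), 'The Expressive Power of Voting Polynomials', *Combinatorica*, 14, 135–148.

Butucea, C. (2007), 'Goodness-of-Fit Testing and Quadratic Functional Estimation from Indirect Observations', *Annals of Statistics*, 35, 1907–1930.

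Butucea, C., Matias, C., and Pouet, C. (2008), 'Adaptivity in Convolution Models with Partially Known Noise Distribution', *Electronic Journal of Statistics*, 2, 897–915.

Capitao-Miniconi, J., Gassiat, É., and Lehéricy, L. (2024), 'Deconvolution of Repeated Measurements Corrupted by Unknown Noise', arXiv:2409.02014.

Comte, F., and Kappus, J. (2015), 'Density Deconvolution from Repeated Measurements without Symmetry Assumption on the Errors', *Journal of Multivariate Analysis*, 140, 31–46.

Delaigle, A., Hall, P., and Meister, A. (2008), 'On Deconvolution with Repeated Measurements', *Annals of Statistics*, 36, 665–685.

Holzmann, H., Bissantz, N., and Munk, A. (2007), 'Density Testing in a Contaminated Sample', *Journal of Multivariate Analysis*, 98, 57–75.

Ingster, Yu.I. (1993), 'Asymptotically Minimax Hypothesis Testing for Nonparametric Alternatives I–III', *Mathematical Methods of Statistics*, 2, 85–114, 171–189, 249–268.

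Kane, D.M. (2014), 'The Correct Exponent for the Gotsman–Linial Conjecture', *Computational Complexity*, 23, 151–175.

Kato, K., Sasaki, Y., and Ura, T. (2021), 'Robust Inference in Deconvolution', *Quantitative Economics*, 12, 109–142. Preprint version: 'Inference Based on Kotlarski's Identity', arXiv:1808.09375.

Kotlarski, I. (1967), 'On Characterizing the Gamma and the Normal Distribution', *Pacific Journal of Mathematics*, 20, 69–76.

Kunisky, D., Wein, A.S., and Bandeira, A.S. (2022), 'Notes on Computational Hardness of Hypothesis Testing: Predictions Using the Low-Degree Likelihood Ratio', in *Mathematical Analysis, its Applications and Computation*, Cham: Springer, pp. 1–50.

Kurisu, D., and Otsu, T. (2022), 'On the Uniform Convergence of Deconvolution Estimators from Repeated Measurements', *Econometric Theory*, 38, 172–193.

Laurent, B., Loubes, J.-M., and Marteau, C. (2011), 'Testing Inverse Problems: A Direct or an Indirect Problem?', *Journal of Statistical Planning and Inference*, 141, 1849–1861.

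Li, T., and Vuong, Q. (1998), 'Nonparametric Estimation of the Measurement Error Model Using Multiple Indicators', *Journal of Multivariate Analysis*, 65, 139–165.

Loubes, J.-M., and Marteau, C. (2013), 'Goodness-of-Fit Testing Strategies from Indirect Observations', *Journal of Nonparametric Statistics*, doi:10.1080/10485252.2013.827680.

Marteau, C., and Sapatinas, T. (2017), 'Minimax Goodness-of-Fit Testing in Ill-Posed Inverse Problems with Partially Unknown Operators', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 53, 1675–1718.

Minsky, M., and Papert, S. (1969), *Perceptrons*, Cambridge, MA: MIT Press.
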